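# Approximating Every Weak Order with Conditional Preference Statements

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of conditional preference statements is an ε-approximation of a weak order if every comparison that it entails is true, and the comparisons that it misses make up at most a fraction ε of all pairs of alternatives. We prove that every weak order over $n$ attributes with at most $d$ values has an ε-approximation with $\mathrm{poly}(n,d,1/\varepsilon)$ statements. For generalized additive utilities the whole formula, conditions included, can be computed in randomized polynomial time, whereas an exact translation can need exponentially many statements.

We also determine how many attributes a statement must be allowed to swap when the number of statements is unrestricted. In the worst case this width is $(1+o(1))\sqrt{2n\ln(1/\varepsilon)}$, as $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(n)$.

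Finally, suppose that the approximation must survive conditioning on a given set of attributes. For binary attributes, fixed $\varepsilon\le 1/20$ and width $k$ above a constant times $\sqrt n$, the worst-case number of statements then lies between $2^{\Omega(n/k)}$ and $\mathrm{poly}(n)\,(2n/k)^{O(n/k)}$.

## 1 Introduction

Preferences over combinatorial domains are usually described in one of two ways. Numerical models, such as generalized additive (GAI) utilities [BG95], give a score to each alternative. Ordinal models, such as CP-nets [BBD+04] and their generalizations [Wil11], list conditional preference (CP) statements, from which further comparisons follow by transitivity.

Fargier, Mengel and Mengin [FMM23] place both families in one knowledge compilation map, in the sense of [DM02]. They show that unrestricted CP statements can represent any preorder, by listing its pairs. They also show that any bound on the number of swapped attributes excludes some GAI utilities. This leaves open how much of an arbitrary ranking can be deduced from few statements, or from statements that swap few attributes.

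We answer both questions by studying sound approximations, an approach that goes back to [SK96] in propositional logic. An approximation may fail to entail a small fraction of the comparisons, but it never entails a false one. Earlier approximations of CP statements go in the other direction: they extend the order of a CP-net to a numerical model [DRVW03, BDK04]. We obtain three main results.

1. **Polynomially many statements approximate any weak order** (Theorem 4). Their swaps can be drawn before the order is known. Only their conditions depend on the order, and for GAI utilities these have polynomial size. The same construction shows that preferential independence along a graph of bounded treewidth gives a compact approximate representation, even if the order has no corresponding utility decomposition.
2. **The number of swapped attributes has a sharp threshold** (Theorem 1). With any number of statements that swap at most $k$ attributes, the worst-case fraction of missed pairs is $\exp(-(1/2+o(1))k^2/n)$ for $\sqrt n\ll k\ll n$.
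3. **Under conditioning, one resource is paid for with the other** (Theorem 7). For fixed small error and $k$ above a constant times $\sqrt n$, the worst-case number of statements is exponential in $n/k$, up to a polynomial factor and a logarithm in the exponent.

Sections 2 and 3 give the definitions. Sections 4 and 5 deal with expressiveness and succinctness, and Section 6 with conditioning. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Combinatorial Domains

Let $\mathcal X=\{X_1,\dots,X_n\}$ be a set of attributes, each with between $2$ and $d$ values. For $U\subseteq\mathcal X$, we write $\underline U$ for the set of instantiations of $U$. The *alternatives* are the elements of $\underline{\mathcal X}$, and $N$ is their number. The restriction of $o$ to $U$ is $o[U]$, and $hy$ is the combination of instantiations $h$ and $y$ of disjoint sets. The *distance* between two alternatives is the number of attributes on which they differ.

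We write $\Sigma_m$ for a sum of $m$ independent uniform signs $\pm1$.

### 2.2 Preference Relations

A *preorder* $\succeq$ is a reflexive and transitive relation on $\underline{\mathcal X}$. Its strict part is $\succ$. It is a *weak order* if any two alternatives are comparable. For $u\in\underline U$, the *conditioning* $\succeq^{|u}$ is defined by $y\succeq^{|u}y'$ if and only if $uy\succeq uy'$.

## 3 Languages

### 3.1 Conditional Preference Statements

We follow the notation of [FMM23]. A *CP statement* has the form $\alpha\,|\,V:w\ge w'$. Here $w$ and $w'$ instantiate the same nonempty set $W$ and differ on each of its attributes. The *free part* $V$ is disjoint from $W$, and is omitted when empty. The *condition* $\alpha$ is a propositional formula over attributes outside $V\cup W$. We call $|W|$ the *width* of the statement.

The statement *sanctions* the swap $(o,o')$ if $o\models\alpha$, $o[W]=w$, $o'[W]=w'$, and $o$ and $o'$ agree outside $V\cup W$. A formula $\varphi$ of the language CP is a set of statements. The relation $\succeq_\varphi$ is the reflexive and transitive closure of the swaps that they sanction.

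The sublanguage $k$-CP allows only statements of width at most $k$. The suffix ⋫ forbids free parts, and the suffix ∧ requires conditions to be conjunctions of literals.

### 3.2 GAI Decompositions

A *GAI decomposition* is a function $g(o)=\sum_i g_i(o[Z_i])$, where each $g_i$ is given by a table. We take the entries to be rational numbers written in binary. It represents the weak order in which $o\succeq o'$ if and only if $g(o)\ge g(o')$. In $\mathrm{GAI}_k$ every $Z_i$ has at most $k$ attributes, so $\mathrm{GAI}_1$ consists of the additive utilities.

### 3.3 Approximations

**Definition 1.** A formula $\varphi$ is *sound* for $\succeq$ if $o\succeq_\varphi o'$ implies $o\succeq o'$. Its *loss* under a distribution $\nu$ is then
$$\mathrm{loss}_\nu(\varphi)=\Pr[o\succeq o']-\Pr[o\succeq_\varphi o'],$$
where $o$ and $o'$ are drawn independently from $\nu$. When no distribution is mentioned, $\nu$ is uniform. An *ε-approximation* is a sound formula with loss at most $\varepsilon$, where $0<\varepsilon<1$.

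**Example 1.** Give the values $a,b,c$ of three binary attributes the additive weights $3,2,2$, and give $\bar a,\bar b,\bar c$ weight $0$. The sound statements of 2-CP⋫ entail every comparison except $\bar abc\succ a\bar b\bar c$, so together they have loss $1/64$. The sound statement $\top\,|\,\{A\}:bc\ge\bar b\bar c$, also of width 2, recovers the missing pair. Free parts can therefore help, and all our lower bounds allow them.

Our constructions separate the choice of swaps from the choice of conditions.

**Definition 2.** A *trade-off* on $Z\subseteq\mathcal X$ is a pair $\{h,h'\}$ of distinct instantiations of $Z$. Let $W$ be the set of attributes on which they differ. Given $\succeq$, the trade-off yields the statement
$$h[Z\setminus W]\wedge\alpha\;:\;h[W]\ge h'[W],$$
where $\alpha$ is a formula over $\mathcal X\setminus Z$ whose models are the $y$ with $hy\succeq h'y$. It also yields the corresponding statement with $h$ and $h'$ exchanged. For a set $T$ of trade-offs, $\varphi(T,\succeq)$ is the set of all these statements.

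The formula $\varphi(T,\succeq)$ is always sound, belongs to CP⋫, and has at most $2|T|$ statements.

## 4 Expressiveness

The languages $k$-CP form a strict hierarchy [FMM23]. We now measure how far each level is from expressing all weak orders.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for all $1\le k\le n$, with $\kappa=k^2/n$.*

*(a) Every weak order over $n$ attributes, whatever their domain sizes, has a sound formula in $k$-CP⋫ with loss at most $C(1+\kappa)e^{-\kappa/2}$.*

*(b) There is a weak order over $n$ binary attributes for which every sound formula of $k$-CP has loss at least $\frac1{16}\Pr[\Sigma_{n-1}>k]$.*

When $k/\sqrt n\to\infty$ and $k/n\to0$, the standard estimate of the binomial tail is $\Pr[\Sigma_{n-1}>k]=e^{-(1/2+o(1))\kappa}$. The two bounds thus have the same exponent. Equivalently, as $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(n)$, the least width at which every weak order has an ε-approximation is
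$$(1+o(1))\sqrt{2n\ln(1/\varepsilon)}.$$

For fixed $\varepsilon$, width $O(\sqrt n)$ suffices. Additive utilities already need this order of magnitude.

**Proposition 2.** *For all large $n$, some additive utility over $n$ binary attributes has no $\frac1{20}$-approximation in $k$-CP with $k<\frac12\sqrt{n-1}$.*

Sequences of swaps on few attributes have been used to explain the conclusions of additive models [BLM+17], and monotone paths in random rankings of the hypercube are studied in [HM14]. The work closest to Theorem 1 is on almost sorting in one round [Pip87, BB87, AA88]. Suppose that $N$ elements are compared along a graph in which any two disjoint sets of more than $b$ vertices are joined by an edge. Pippenger's argument shows that $O(bN\log N)$ pairs remain undecided.

Combined with concentration of measure, this gives part (a) with $\log N$ in place of $1+\kappa$. That factor grows with $n$ and with the domains, and makes the bound vacuous at width $O(\sqrt n)$. We remove it with a counting argument that exploits the faster expansion of small sets (Lemma 2(b)).

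## 5 Succinctness

Every GAI utility can be represented exactly in CP, but not always compactly.

**Proposition 3.** *For every $n=4p$ with $p\ge2$, there is an additive utility over $n$ binary attributes, with weights of $O(n)$ bits, whose exact representations in CP all contain at least $2^{n/4}$ statements of width at least $n/4$.*

The construction adapts the fact that chordless cycles give indispensable generators of the toric ideal of a bipartite graph; see [OH05].

A statement without a free part that swaps $k$ binary attributes applies to at most a fraction $2^{-k}$ of the alternatives. Proposition 2 shows that wide statements cannot be avoided. One might therefore expect approximations, too, to need superpolynomially many statements. They do not.

**Theorem 4.** *There is a randomized algorithm that takes only the domains and $\varepsilon$ as input, runs in time $\mathrm{poly}(n,d,1/\varepsilon)$, and outputs a set $T$ of $O(dn^5/\varepsilon^4)$ trade-offs with the following property. For each weak order $\succeq$, with probability at least $1/2$, the formula $\varphi(T,\succeq)$ is an ε-approximation of $\succeq$.*

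The union of $j$ independent outputs fails with probability at most $2^{-j}$, and the formula is sound in every case.

The idea is that narrow statements lead alternatives to the few places where wide statements apply. For each $i$ we keep a small sample of instantiations of the first $i$ attributes. A typical alternative can be worsened slightly so that its first attribute lies in the first sample, then its first two attributes in the second sample, and so on. The other alternative is improved in the same way, and the two results are compared directly.

Repeatedly thinning a set of representatives is a familiar device, in quantile computation [MP80] and in the rounding of monotone branching programs [MZ10, GKM10]. The latter relies on an ordering of the prefixes that is valid for all suffixes, as with partial sums. For an arbitrary weak order each suffix may order the prefixes differently, and one sample has to serve most suffixes at once.

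Theorem 4 bounds the number of statements. For an arbitrary weak order their conditions may be long. For GAI utilities they are short, whatever the structure of the decomposition.

**Proposition 5.** *Given a GAI decomposition and $\varepsilon$, one can compute a sound formula of CP⋫ that has loss at most $\varepsilon$ with probability at least $1/2$, in time polynomial in the size of the decomposition, $n$, $d$ and $1/\varepsilon$.*

The conditions are also short under a purely ordinal assumption. Let $G$ be a graph on $\mathcal X$. We say that $\succeq$ *respects* $G$ if, for all $Z\subseteq\mathcal X$ and $h,h'\in\underline Z$, whether $hy\succeq h'y$ depends only on the values that $y$ gives to the neighbours of $Z$. For the graph without edges this is mutual preferential independence, which on finite domains does not imply that an additive utility exists [KPS59].

**Proposition 6.** *Given $\varepsilon$ and a tree decomposition of $G$ of width $\tau$, one can draw a list of $O(d^{\tau+2}n^7/\varepsilon^6)$ pairs of alternatives with the following property. For each weak order that respects $G$, the comparisons of these pairs determine a sound formula of CP∧⋫, with at most two statements per pair, that has loss at most $\varepsilon$ with probability at least $1/2$.*

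For bounded $\tau$, such an order can thus be approximately elicited with a polynomial questionnaire that is fixed in advance. A related algorithm, for functions of a few halfspaces and with adaptive membership queries, is given in [GKM10].

Theorem 4 does not extend to partial orders.

**Example 2.** Over $n$ attributes with values $0,1$, let $o\succ o'$ exactly when $o$ has an even number of ones and $o'$ an odd number. All other distinct alternatives are incomparable.

A sound statement with a free part sanctions nothing, since changing a free attribute would give a sanctioned swap that starts at an odd alternative. Any other statement sanctions at most $N/2$ swaps, and transitivity adds none. A $\frac18$-approximation must entail at least $N^2/8$ strict comparisons, so it has at least $2^{n-2}$ statements.

## 6 Conditioning

In a configurator, some attributes are fixed by the user after compilation. An approximation should then remain accurate whichever values are chosen.

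**Definition 3.** Let $U\subseteq\mathcal X$. A sound formula $\varphi$ is an *ε-approximation in every context of $U$* if, for each $u\in\underline U$, its loss is at most $\varepsilon$ under the uniform distribution on the alternatives that extend $u$.

In other words, $\succeq_\varphi^{|u}$ approximates $\succeq^{|u}$ for every $u$. With this requirement we can determine, almost exactly, how the number of statements depends on their width.

**Theorem 7.**

*(a) For every $\varepsilon$ there is a constant $c$ such that the following holds whenever $c\sqrt n\le k\le n$. For every $U$, every weak order has an ε-approximation in every context of $U$ that belongs to $k$-CP⋫ and has at most $(nd)^c(2n/k)^{cn/k}$ statements.*

*(b) For all large $n$, there are a $\mathrm{GAI}_2$ decomposition of polynomial size over $n$ binary attributes and a set $U$ such that, for every $k$, each formula of $k$-CP that is a $\frac1{20}$-approximation in every context of $U$ has at least $e^{(n-2)/(16k)}$ statements.*

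In particular, for binary attributes and fixed $\varepsilon\le1/20$, polynomially many statements suffice at width $O(n\log\log n/\log n)$. In the worst case they require width $\Omega(n/\log n)$.

## 7 Conclusion

Allowing a small loss changes the place of CP statements in the compilation map. They cannot represent all additive utilities compactly. Yet they approximate every GAI utility in polynomial size, and every weak order with polynomially many statements. The strict hierarchy of the languages $k$-CP also captures all weak orders, up to any fixed loss, at a level of order $\sqrt n$.

These results concern representation. Comparing alternatives under an arbitrary CP formula remains PSPACE-complete [GLTW08, FMM23].

We leave two questions open. The lower bound of Theorem 7 uses contexts, and we do not know whether polynomially many statements of width $O(\sqrt n)$ always suffice without them. We also do not know whether Proposition 5 holds with conjunctive conditions when the treewidth is unbounded.

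## A Proofs for Section 4 (Expressiveness)

Let $\mu$ be the uniform distribution on $\underline{\mathcal X}$. For $f\ge0$, put $\mathrm{Ent}(f)=\mathbb E[f\ln f]-\mathbb Ef\,\ln\mathbb Ef$. A *line* in direction $i$ is a set of alternatives obtained by fixing every attribute except $X_i$. We use three standard facts.

- **(F1)** If $f$ varies by at most $1$ on every line, then for $t\ge0$ both $\Pr[f\ge\mathbb Ef+t]$ and $\Pr[f\le\mathbb Ef-t]$ are at most $e^{-2t^2/n}$ [McD89].
- **(F2)** $\mathrm{Ent}(f)$ is at most the sum over $i$ of the average entropy of $f$ on a line in direction $i$ [BLM13, Chapter 4].
- **(F3)** If $f$ takes the values $u,v$ with probabilities $p$ and $q=1-p$, then $\mathrm{Ent}(f^2)\le pq\,\frac{\ln p-\ln q}{p-q}(u-v)^2$, where the fraction is $2$ if $p=q$ [DS96]. The logarithmic mean of $p$ and $q$ is at least $\sqrt{pq}$, so this bound is at most $\frac12(u-v)^2$.

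For Theorem 1(a) we may assume $\kappa\ge16$, since otherwise the bound exceeds $1$ for large $C$. Then $k\ge\kappa\ge16$ and $n\le k^2$. Put
$$r=\lfloor k/2\rfloor,\qquad b=Ne^{-\kappa/2}.$$
Note that $b\ge2^ne^{-n/2}\ge1$. Let $B(S)$ denote the set of alternatives within distance $r$ of $S$.

**Lemma 1.**

*(a) Any two sets of more than $b$ alternatives each are at distance at most $k$.*

*(b) If $S\neq\emptyset$ and $D=\ln(N/|B(S)|)$, then*
$$|B(S)|\ge\tfrac14\Big(1+\sqrt{D/(2n)}\Big)^{2r}|S|.$$

*Proof.* (a) Suppose that $A$ and $A'$ are at distance more than $k$. Let $f$ be the distance to $A$, and $M=\mathbb Ef$. By (F1),
$$\mu(A)\mu(A')\le\exp\Big(-\frac{2M^2+2\max(k-M,0)^2}{n}\Big)\le e^{-\kappa}.$$
So one of the two sets has at most $b$ elements.

(b) The case $D=0$ is trivial. Otherwise let $B=B(S)$ and $z=\sqrt{D/(2n)}$. Define $H(x)=(1+z)^{r-\mathrm{dist}(x,S)}$ on $B$ and $H=0$ elsewhere, and let $f=H-\mathbf 1_B$.

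On any line, the distance to $S$ takes at most two values $j$ and $j+1$. If $j\ge r$, then $f$ vanishes on the line. If $j<r$, the line lies in $B$, and the values of $f$ on it differ by at most $z$ times the minimum of $H$ on it. Hence (F2) and (F3) give
$$\mathrm{Ent}(f^2)\le\frac{nz^2}2\,\mathbb EH^2=\frac D4\,\mathbb EH^2.$$

Since $f$ is supported on $B$, Jensen's inequality gives $\mathrm{Ent}(f^2)\ge D\,\mathbb Ef^2$. Thus $\|f\|_2\le\frac12\|H\|_2$. As $\|H\|_2\le\|f\|_2+\sqrt{\mu(B)}$, we obtain $\mathbb EH^2\le4\mu(B)$. On the other hand, $\mathbb EH^2\ge(1+z)^{2r}\mu(S)$. ∎

Now fix a linear order $>$ on the alternatives. A *descent* is a decreasing sequence, possibly with one term, whose consecutive terms are at distance at most $k$. Let $\Gamma(S)$ be the set of $y$ such that some $x\in S$ with $x\ge y$ is within distance $k$ of $y$. A set $S\subseteq A$ is *poor in $A$* if $|\Gamma(S)\cap A|<2|S|$.

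The next lemma says that poor sets can be eliminated cheaply. Part (a) is the pruning argument of [Pip87]. Part (b) replaces it for small sets.

**Lemma 2.** *Let $A$ be a set of alternatives and $s$ a positive integer. One can delete at most $m$ elements from $A$ so that no $s$-element subset of the remainder is poor in $A$, where:*

*(a) $m=7b$, if $s\le b$;*

*(b) $m=4N/K$, if $K$ is a positive integer such that $|B(S)|\ge K|S|$ whenever $|S|\le s$.*

*Proof.* (a) If $|A|\le7b$, delete everything. Otherwise let $A'$ consist of the $\lfloor5b\rfloor+1$ lowest elements of $A$. Take a maximal family of disjoint poor $s$-element subsets of $A\setminus A'$.

Suppose that their union has more than $b$ elements. Then some subfamily has a union $S$ with $b<|S|\le2b$, and $|\Gamma(S)\cap A|<4b$. So $A'\setminus\Gamma(S)$ has more than $b$ elements. They lie below every element of $S$, and are therefore at distance more than $k$ from $S$. This contradicts Lemma 1(a).

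Delete $A'$ and the union of the family. This removes at most $6b+1\le7b$ elements, and by maximality no poor $s$-element set remains.

(b) Take a maximal family $S_1,\dots,S_t$ of disjoint poor $s$-element subsets of $A$, with union $S$. It suffices to show that $|S|\le4N/K$.

Apply Hall's theorem to $K$ copies of each element of $S_i$, separately for each $i$. This assigns to each $x\in S$ a set $P(x)$ of $K$ alternatives within distance $r$ of $x$, so that distinct elements of the same $S_i$ receive disjoint sets. We count the triples $(x,x',y)$ with
$$x,x'\in S,\qquad x\ge x',\qquad y\in P(x)\cap P(x').$$

Let $q(y)$ be the number of $x\in S$ with $y\in P(x)$, so that $\sum_yq(y)=K|S|$. By Cauchy–Schwarz, the number of triples is
$$\sum_y\frac{q(y)(q(y)+1)}2\ge\frac{K^2|S|^2}{2N}.$$

For an upper bound, first choose the index $i$ with $x\in S_i$. Since $x$ and $x'$ are within distance $2r\le k$, we have $x'\in\Gamma(S_i)\cap A$. This leaves fewer than $2s$ choices for $x'$, and then $K$ choices for $y\in P(x')$. Finally, $i$ and $y$ determine $x$. So there are at most $2stK=2K|S|$ triples. Comparing the two bounds gives $|S|\le4N/K$. ∎

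**Lemma 3.** *There is an absolute constant $C_1$ such that every set $A$ of more than $C_1\kappa b$ alternatives contains an element from which more than $b$ elements can be reached by descents inside $A$.*

*Proof.* Let $J$ be the least integer with $2^J>b$, and put $A_J=A$. For $j=J-1,\dots,0$, obtain $A_j$ from $A_{j+1}$ by Lemma 2 with $s=2^j$.

Any $x\in A_0$ reaches at least $2^j$ elements by descents inside $A_j$. This is clear for $j=0$. For the inductive step, a set of $2^j$ such elements is not poor in $A_{j+1}$, so one more step reaches $2^{j+1}$ elements of $A_{j+1}$. It therefore suffices to show that $O(\kappa b)$ elements are deleted in total.

Put $L_j=\ln(N/2^j)$ for $j<J$. These numbers are at least $\kappa/2$ and are spaced by $\ln2$. There are $O(\kappa)$ indices with $L_j<4\kappa$. For these we use Lemma 2(a), at total cost $O(\kappa b)$.

Now let $L=L_j\ge4\kappa$, and consider a nonempty set $S$ with $|S|\le2^j=Ne^{-L}$. Either $|B(S)|\ge Ne^{-L/2}\ge e^{L/2}|S|$, or Lemma 1(b) applies with $D\ge L/2$. Since $2r\ge k-1$, we get $|B(S)|\ge R|S|$, where
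$$R=\max\Big\{1,\ \min\Big\{e^{L/2},\frac1{4F(L)}\Big\}\Big\},\qquad F(L)=\Big(1+\sqrt{L/(4n)}\Big)^{1-k}.$$
Lemma 2(b) with $K=\lfloor R\rfloor\ge R/2$ deletes at most $8Ne^{-L/2}+32NF(L)$ elements.

Over these indices, the first terms sum to $O(Ne^{-2\kappa})=O(b)$. As $F$ is decreasing, the values $F(L_j)$ sum to at most $F(4\kappa)+\frac1{\ln2}\int_{4\kappa}^\infty F$. Substitute $L=4nz^2$ and put $z_0=k/n\le1$. Then $F(4\kappa)=(1+z_0)^{1-k}$, and
$$\int_{4\kappa}^\infty F=8n\int_{z_0}^\infty z(1+z)^{1-k}\,dz=\frac{8k\,(1+z_0)^{2-k}}{k-2}+\frac{8n\,(1+z_0)^{3-k}}{(k-2)(k-3)}.$$
Because $k\ge16$ and $n\le k^2$, both quantities are $O((1+z_0)^{-k})$. Finally, $1+z_0\ge2^{z_0}$ gives $(1+z_0)^{-k}\le2^{-\kappa}\le e^{-\kappa/2}$. So the second terms also sum to $O(b)$. ∎

**Proof of Theorem 1(a).** First consider a linear order, and identify the alternatives with their positions $1,\dots,N$ in increasing order. A *cut* is one of the $N-1$ gaps between consecutive positions. Call $x$ *exceptional* at a cut in either of two cases:

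- $x$ is above the cut, and reaches at most $b$ alternatives above the cut by descents;
- $x$ is below the cut, and is reached by descents from at most $b$ alternatives below the cut.

Apply Lemma 3 to the exceptional elements above a cut, and with the order reversed to those below it. This shows that at most $2C_1\kappa b$ elements are exceptional at each cut. If $e(x)$ is the number of cuts at which $x$ is exceptional, then $\sum_xe(x)\le2C_1\kappa bN$.

Suppose that $x>x'$ are separated by a cut at which neither is exceptional. By Lemma 1(a), there are alternatives $y$ above the cut and $y'$ below it, at distance at most $k$, such that $x$ reaches $y$ and $y'$ reaches $x'$. So there is a descent from $x$ to $x'$.

Consequently, every pair $x>x'$ without a descent satisfies $x-x'\le e(x)+e(x')$. Charge such a pair to a member with the larger value of $e$. Each $x$ is charged at most $4e(x)$ times, so there are at most $8C_1\kappa bN$ such pairs.

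Now let $\succeq$ be a weak order, and let $T$ contain all trade-offs on sets of at most $k$ attributes. Break the ties of $\succeq$ in two opposite ways to obtain two linear orders. If $o\succeq o'$ and $o\ne o'$, then $o$ is above $o'$ in at least one of them. A descent in either order is a sequence of swaps sanctioned by $\varphi(T,\succeq)$. The loss is therefore at most $16C_1\kappa b/N=16C_1\kappa e^{-\kappa/2}$. ∎

**Proof of Theorem 1(b).** Let $\beta=\Pr[\Sigma_{n-1}>k]$, which we may assume positive. Use the values $\pm1$. Call an alternative *even* if the product of its values is $1$, and *odd* otherwise. Identify the even alternatives, through their first $n-1$ values, with the points of $Q=\{\pm1\}^{n-1}$.

For $c\in Q$, let $D_c=\{x\in Q:|\langle c,x\rangle|>k\}$. Each point belongs to $D_c$ for a fraction $2\beta$ of the choices of $c$. We cover $Q$ greedily. While at least half of $Q$ is uncovered, averaging gives a centre $c_j$ such that the uncovered part $E_j$ of $D_{c_j}$ has density $p_j\ge\beta$ in $Q$.

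This produces disjoint sets $E_1,\dots,E_M$ with $\sum_jp_j\ge1/2$. By induction each is invariant under $x\mapsto-x$. Take the weak order whose indifference classes are
$$E_1\succ\dots\succ E_M\succ\{\text{the other even alternatives}\}\succ\{\text{the odd alternatives}\}.$$

Let $\varphi\in k$-CP be sound. Suppose that a statement with a nonempty free part sanctions a swap. Changing a free attribute in one or both alternatives, as needed, gives a sanctioned swap from an odd alternative to an even one, which is unsound. So every sanctioned swap changes at most $k$ attributes.

A sequence of sanctioned swaps between two elements of $E_j$ stays in $E_j$, by soundness. Each swap changes $\langle c_j,x\rangle$ by at most $2k$, and so cannot change its sign. Half of $E_j$ has each sign, so half of the pairs in $E_j\times E_j$ are missed. The loss is thus at least
$$\sum_j\frac12\Big(\frac{p_j}2\Big)^2\ge\frac\beta{16}.\qquad∎$$

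**Proof of Proposition 2.** Let $p=n-1$ and $t=\lceil\sqrt p\,\rceil$. Take an attribute $X_0$ with values $0,1$ and attributes $Y_1,\dots,Y_p$ with values $\pm1$. Let $g=tx_0+\sum_iy_i$.

The pairs with $o[X_0]=0$, $o'[X_0]=1$ and $o\succeq o'$ have probability $\frac14\Pr[\Sigma_{2p}\ge t]$. By the central limit theorem this tends to $\frac14(1-\Phi(1/\sqrt2))>0.059$, where $\Phi$ is the standard normal distribution function. For large $p$, a $\frac1{20}$-approximation must entail one of these pairs. So one of its statements $\alpha\,|\,V:w\ge w'$ sanctions a swap that changes $X_0$ from $0$ to $1$.

In the second alternative of this swap, reset every free $Y_i$ to its value in the first. The resulting swap is still sanctioned, so soundness gives
$$2\sum_{Y_i\in W}w[Y_i]\ge t.$$
Hence $2k\ge t\ge\sqrt{n-1}$. ∎

## B Proofs for Section 5 (Succinctness)

**Proof of Proposition 3.** Consider the graph with vertices $v_i,u_i,u_i'$ for $i\in\mathbb Z/p\mathbb Z$, in which $u_i$ and $u'_i$ are both joined to $v_i$ and $v_{i+1}$. Its $4p$ edges are the attributes, so an alternative is a set of edges. Number the vertices, and give the edge between vertices number $i$ and $j$ the weight $5^i+5^j$. All degrees are at most $4$, so two alternatives have equal utility exactly when they give each vertex the same degree.

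Choose one of $u_i,u'_i$ for each $i$. Together with the $v_i$, the chosen vertices induce a cycle of length $2p$. Its two perfect matchings $M$ and $M'$ form a whole indifference class. An exact representation entails $M\succeq M'$ through swaps inside this class, so some statement $\alpha\,|\,V:w\ge w'$ sanctions $(M,M')$ directly.

Let $e\in V$. If $e\in M$, the statement also sanctions $(M\setminus\{e\},M')$. If $e\notin M'$, it also sanctions $(M,M'\cup\{e\})$. Both swaps are unsound, so $V\subseteq M'$. It follows that $M\subseteq W$ and $V\cup W=M\cup M'$. The statement thus has width at least $p$, and it determines the cycle. There are $2^p$ such cycles. ∎

The remaining upper bounds rest on one lemma: a factor of the distribution can be replaced by a small sample, at little cost. The *empirical distribution* of $m$ draws gives mass $1/m$ to each draw, counted with multiplicity.

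**Lemma 4.** *Let $\succeq$ be a weak order and $Z\subseteq\mathcal X$. Let $\nu=\sigma\otimes\rho$, where $\sigma$ is a distribution on $\underline Z$ and $\rho$ is a distribution on $\underline{\mathcal X\setminus Z}$. Let $\hat\sigma$ be the empirical distribution of $m$ independent draws from $\sigma$, and put $\hat\nu=\hat\sigma\otimes\rho$.*

*There is a function $\delta\ge0$ of the draws, with $\mathbb E\delta\le6/\sqrt m$, such that*
$$\mathrm{loss}_\nu(\varphi(T,\succeq))\le\mathrm{loss}_{\hat\nu}(\varphi(T,\succeq))+\delta$$
*for every $T$ that contains all trade-offs $\{h,h'\}$ with $h$ in the support of $\sigma$ and $h'$ in the support of $\hat\sigma$.*

*Proof.* For each $y\in\underline{\mathcal X\setminus Z}$, list the elements $h\in\underline Z$ from the worst $hy$ to the best, breaking ties in a fixed way. Let $F_y$ and $\hat F_y$ be the cumulative distribution functions of $\sigma$ and $\hat\sigma$ along this list. Put
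$$\Delta_y=\max_h|F_y(h)-\hat F_y(h)|,\qquad\Delta=\sum_y\rho(y)\Delta_y.$$
The Dvoretzky–Kiefer–Wolfowitz inequality [Mas90] states that $\Pr[\Delta_y>t]\le2e^{-2mt^2}$ for all $t>0$. Integrating gives $\mathbb E\Delta\le\sqrt{\pi/(2m)}$. We take $\delta=4\Delta$, which has the required expectation. From now on the draws are fixed.

For any alternative $p$ and any $y$, the sets $\{h:hy\succeq p\}$ and $\{h:p\succeq hy\}$ are a final and an initial segment of the list for $y$. So each of the events $o\succeq p$ and $p\succeq o$ has the same probability under $\nu$ and $\hat\nu$, up to $\Delta$. Changing the distributions of $o$ and $o'$ one at a time gives
$$\Pr\nolimits_\nu[o\succeq o']\le\Pr\nolimits_{\hat\nu}[o\succeq o']+2\Delta.\tag{1}$$

Write $\varphi=\varphi(T,\succeq)$. We now couple $\nu$ and $\hat\nu$. Draw $y$ from $\rho$ and, independently, $t$ uniformly from $(0,1]$. Let $\hat t\in(0,1]$ be equal to $t-\Delta_y$ modulo $1$. In the list for $y$, let $h$ be the first element with $F_y(h)\ge t$, and $\hat h$ the first element with $\hat F_y(\hat h)\ge\hat t$. Then $o=hy$ has distribution $\nu$, and $\hat o=\hat hy$ has distribution $\hat\nu$.

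If $t>\Delta_y$, then $\hat F_y(h)\ge t-\Delta_y=\hat t$. So $\hat h$ comes no later than $h$, and $o\succeq\hat o$. Either $h=\hat h$ or $\{h,\hat h\}\in T$, and in both cases $o\succeq_\varphi\hat o$. This happens with probability at least $1-\Delta$.

Exchanging the roles of $F_y$ and $\hat F_y$ gives a second coupled pair $(o',\hat o')$, in which $\hat o'\succeq_\varphi o'$ with probability at least $1-\Delta$. Take the two pairs independent. By transitivity,
$$\Pr\nolimits_\nu[o\succeq_\varphi o']\ge\Pr\nolimits_{\hat\nu}[\hat o\succeq_\varphi\hat o']-2\Delta.\tag{2}$$
Subtracting (2) from (1) proves the lemma. ∎

The inequality holds for all admissible $T$ simultaneously. In particular, $T$ may depend on these draws and on later ones.

**Proof of Theorem 4.** Let $m=\lceil(12n/\varepsilon)^2\rceil$, and let $\mu_i$ be the uniform distribution on $\underline{X_i}$. Start with the trivial distribution $\sigma_0$ on the empty instantiation. For $i=1,\dots,n$:

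1. let $\sigma_i$ be the empirical distribution of $m$ independent draws from $\sigma_{i-1}\otimes\mu_i$;
2. add to $T$ every trade-off on $\{X_1,\dots,X_i\}$ between the support of $\sigma_{i-1}\otimes\mu_i$ and the support of $\sigma_i$.

Each round adds at most $dm^2$ trade-offs, so $|T|=O(dn^5/\varepsilon^4)$. The construction does not consult the order.

Fix $\succeq$ and put $\varphi=\varphi(T,\succeq)$. Let $\nu_i=\sigma_i\otimes\mu_{i+1}\otimes\dots\otimes\mu_n$, so that $\nu_0$ is uniform. Conditionally on the earlier rounds, Lemma 4 gives
$$\mathrm{loss}_{\nu_{i-1}}(\varphi)\le\mathrm{loss}_{\nu_i}(\varphi)+\delta_i,\qquad\mathbb E\delta_i\le6/\sqrt m.$$
Any two distinct alternatives in the support of $\nu_n$ form a trade-off of $T$, so $\mathrm{loss}_{\nu_n}(\varphi)=0$. The expected loss under $\nu_0$ is therefore at most $6n/\sqrt m\le\varepsilon/2$. Markov's inequality concludes the proof. ∎

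**Proof of Proposition 5.** Take $T$ from Theorem 4. For each trade-off we need a formula for the condition $g(hy)-g(h'y)\ge0$. This is a linear inequality in the truth values of polynomially many conjunctions, each saying that $y$ agrees with one row of one table. After clearing denominators, its coefficients are integers of polynomial length.

Iterated addition and comparison of binary integers have circuits of bounded fan-in and logarithmic depth, which can be built in polynomial time using carry-save adders [Weg87, Chapter 3]. Unfolding such a circuit and substituting the conjunctions gives a formula of polynomial size. ∎

**Proof of Proposition 6.** We may assume that the tree decomposition is nice, with empty bags at the root and the leaves [Klo94]. Thus every internal node introduces one attribute, forgets one attribute, or joins two children with identical bags. Let $Z_v$ be the set of attributes forgotten at or below the node $v$. Every neighbour of $Z_v$ outside $Z_v$ lies in the bag of $v$, so there are at most $\tau+1$ of them.

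Let $m=\lceil(24n/\varepsilon)^2\rceil$. Process the tree from the leaves, defining a distribution $\sigma_v$ on $\underline{Z_v}$ whose support has at most $m$ elements. Leaves receive the trivial distribution. We sample in two cases.

- If $v$ forgets $X_i$, draw $m$ times from the product of the child's distribution and $\mu_i$.
- If $v$ joins two children whose sets are both nonempty, draw $m$ times from the product of their distributions.

In both cases $\sigma_v$ is the empirical distribution, and we add to $T$ the trade-offs required by Lemma 4, of which there are at most $dm^3$. At any other node, $Z_v$ equals the set of a child, whose distribution we keep.

At every stage, consider the product of the distributions at the topmost processed nodes and the uniform distribution on the attributes not yet forgotten. It starts as the uniform distribution, and each sampling step changes it as in Lemma 4. There are fewer than $2n$ such steps. The last has $Z_v=\mathcal X$ and leaves loss zero. The expected loss under the uniform distribution is thus at most $12n/\sqrt m\le\varepsilon/2$, and Markov's inequality applies.

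For each trade-off $\{h,h'\}$ on $Z_v$ and each instantiation $a$ of the outside neighbours of $Z_v$, put one pair $(hy,h'y)$ on the list, with any $y$ that extends $a$. Since $\succeq$ respects $G$, the answer is the same for all such $y$. Record it by one statement, or by two in case of a tie, whose condition is the conjunction of $a$ and the common part of $h$ and $h'$. These statements sanction the same swaps as $\varphi(T,\succeq)$. The list has at most $2n\,d^{\tau+2}m^3$ pairs. ∎

## C Proofs for Section 6 (Conditioning)

**Proof of Theorem 7(a).** We may assume $U\ne\mathcal X$. Choose a positive integer $\lambda$, depending only on $\varepsilon$, such that the bound of Theorem 1(a) is at most $\varepsilon/6$ for all $\kappa\ge\lambda^2$. Assume $4\lambda\sqrt n\le k\le n$, and put
$$\ell=\lceil2\lambda n/k\rceil,\qquad L=\ell^2,\qquad q=\lambda\ell.$$
Then $n\ge16$ and $\ell\le\sqrt n/2+1\le\sqrt n$, so $L\le n$. Partition $\mathcal X\setminus U$ into $L'\le L$ nonempty blocks of at most $\lceil n/L\rceil\le2n/L$ attributes. Any $q$ or fewer blocks together contain at most $2\lambda n/\ell\le k$ attributes.

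Let $m=\lceil(36n/\varepsilon)^2\rceil$ and $m'=\lceil(36L/\varepsilon)^2\rceil$. Within each block, run the construction of Theorem 4 with $m$ draws per round, except that the last round uses $m'$ draws. This creates at most $ndm^2$ trade-offs in total, and leaves a list of $m'$ instantiations for each block.

Next, for every set of at most $q$ blocks, add all trade-offs between combinations of the listed instantiations of these blocks. There are at most $((L+1)m'^2)^q$ of them. For fixed $\varepsilon$ this is $(2n/k)^{O(n/k)}$. Let $T$ be the set of all these trade-offs. Every statement of $\varphi(T,\succeq)$ has width at most $k$.

Fix $u\in\underline U$, and start from the uniform distribution on the extensions of $u$. Applying Lemma 4 in each round costs at most
$$6n/\sqrt m+6L/\sqrt{m'}\le\varepsilon/3$$
in expectation. The final distribution is the image of the uniform distribution on $\{1,\dots,m'\}^{L'}$ under the map that selects one listed instantiation for each block and appends $u$.

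Pull $\succeq$ back along this map, which gives a weak order over $L'$ attributes. A sound swap that changes at most $q$ of these attributes maps to an equality or to a swap sanctioned by $\varphi(T,\succeq)$. If $q\ge L'$, the loss under the final distribution is therefore zero. Otherwise $q^2/L'\ge\lambda^2$, and Theorem 1(a) bounds that loss by $\varepsilon/6$.

The expected loss in context $u$ is thus at most $\varepsilon/2$, so the loss exceeds $\varepsilon$ with probability at most $1/2$. The construction of $T$ does not depend on $u$. Take the union of $\lceil n\log_2d\rceil+1$ independent copies. There are at most $d^n$ contexts, so with probability at least $1/2$ this union succeeds in all of them. Its size satisfies the stated bound for a suitable $c\ge4\lambda$. ∎

**Proof of Theorem 7(b).** Let $p=\lfloor(n-1)/2\rfloor$, $t=\lceil\sqrt p\,\rceil$ and $M=2p+t$. Take an attribute $X_0$ with values $0,1$, and attributes $A_i,Y_i$ with values $\pm1$ for $1\le i\le p$. If $n$ is even, add one attribute that does not affect the utility. Let $U=\{A_1,\dots,A_p\}$ and
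$$g=M\sum_{i=1}^p2^ia_i+\sum_{i=1}^pa_iy_i+tx_0.$$
This is a $\mathrm{GAI}_2$ decomposition of polynomial size.

The first term differs by at least $4M$ between distinct contexts, while the rest of $g$ ranges over an interval of length $M$. So a sequence of sound swaps between two alternatives with the same context stays in that context.

Let $\varphi\in k$-CP be a $\frac1{20}$-approximation in every context, and fix a context $a$. In the variables $a_iy_i$, the utility in this context is that of Proposition 2, up to a constant. The argument given there shows that, for large $p$, some statement $\alpha\,|\,V:w\ge w'$ of $\varphi$ satisfies
$$\sum_{Y_i\in W}a_i\,w[Y_i]\ge t/2.\tag{3}$$

For a fixed statement and a uniformly random context, the left side of (3) is a sum of at most $k$ independent signs. By Hoeffding's inequality, the statement satisfies (3) for at most a fraction $e^{-t^2/(8k)}$ of the contexts. Every context needs such a statement, so $\varphi$ has at least
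$$e^{t^2/(8k)}\ge e^{p/(8k)}\ge e^{(n-2)/(16k)}$$
statements. ∎
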